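# Understanding the Linear Convergence of AdaGrad through the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a stable step size converges linearly on smooth strongly convex functions. AdaGrad is meant to find such a step size by itself. However, for arbitrary hyperparameters its best known iteration bound contains a term of order $1/\epsilon$. We show that this term is real, and that the regularity of the Hessian decides when it appears. On $C^2$ functions with condition number arbitrarily close to one, the step size can approach the stability threshold without ever crossing it. The error can then stay above any given nonincreasing summable sequence. With an $\alpha$-Hölder Hessian, the exact worst-case rate of the best iterate of AdaGrad-Norm is $t^{-2/(2-\alpha)}$. With a $\rho$-Lipschitz Hessian and strong convexity $\mu$, its linear convergence is guaranteed if and only if the learning rate is at most $4\mu/\rho$. On $C^3$ functions, the norm, diagonal and full-matrix variants converge linearly for all hyperparameters. This last result extends to nonconvex Polyak–Łojasiewicz objectives.

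## 1 Introduction

A main attraction of AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) is that it converges on smooth problems without knowing the smoothness constant. The usual explanation has two stages. While the step size is too large, gradients accumulate and shrink it. Once it is stable, the method behaves like gradient descent, so on a strongly convex objective one expects linear convergence.

Xie et al. (2020) raised the question of whether AdaGrad-Norm converges linearly without prior knowledge of the problem parameters, and analyzed these two stages. For a sufficiently small initial step size they proved an $O(\log(1/\epsilon))$ iteration bound. For arbitrary hyperparameters their bound is $O(1/\epsilon+\log(1/\epsilon))$, where the first term comes from the first stage. They regard this term as negligible, and the result is commonly cited as linear convergence. Yet it does not show that the first stage ends.

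Must it end? The step size shrinks only when gradients are large, and the instability that keeps them large vanishes at the threshold. A run could therefore approach the threshold forever from the unstable side. We call this phenomenon *edge capture*.

To decide when capture occurs we use an idea of Zhu et al. (2023), who studied fixed-step gradient descent on scalar networks. They follow the oscillation amplitude together with the distance to the stability threshold. These two quantities move on an ellipse or approach a parabola, depending on the first nonlinear term of the two-step update. For AdaGrad, the step size drifts in place of the sharpness. Both shapes reappear, along with a third one that ends exactly at the threshold.

### 1.1 Our Results

**Theorem 1.1 (Edge Capture, Informal).** *There are one-dimensional, smooth, strongly convex functions on which AdaGrad fails to converge linearly for every learning rate, from an open set of initializations.*

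**Theorem 1.2 (Linear Convergence, Informal).** *On smooth strongly convex $C^3$ functions, all three variants of AdaGrad converge linearly for all hyperparameters and initializations.*

The table gives the worst behavior of the best function gap of AdaGrad-Norm, with learning rate $\eta$, on a fixed smooth $\mu$-strongly convex function.

| Hessian | Worst-case rate | Theorems |
|---|---|---|
| continuous | summable, and nothing better | 3.1 |
| $\alpha$-Hölder, $0<\alpha<1$ | $\Theta(t^{-2/(2-\alpha)})$ | 3.1, 3.2 |
| $\rho$-Lipschitz, $\eta\rho>4\mu$ | $\Theta(t^{-2})$ | 3.2, 3.3 |
| $\rho$-Lipschitz, $\eta\rho\le4\mu$ | linear | 3.3 |
| continuously differentiable | linear | 4.1 |

Section 4 also treats nonconvex objectives with a manifold of minimizers. Section 5 shows that capture needs no fine tuning: on a standard robust loss it occurs from all but countably many starting points in a large interval.

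### 1.2 Related Works

Ward et al. (2020) and Liu et al. (2023) proved sublinear rates for AdaGrad with arbitrary hyperparameters. Antonakopoulos et al. (2022) showed that the squared gradients are summable for all three variants. Traoré & Pauwels (2021) and Besançon & Le (2026) proved convergence of the iterates on convex problems.

The closest results are those of Xie et al. (2020), described above, and Chakrabarti & Baranwal (2024). The latter ask whether AdaGrad converges linearly on smooth Polyak–Łojasiewicz (PL) objectives. They prove this for the diagonal variant when the learning rate is below a bound that depends on the smoothness constant. We show that some restriction is necessary under their assumptions, and we remove it under third-order regularity. Recent lower bounds concern nonsmooth objectives (Preobrazhenskaia et al., 2026), composite objectives (Bojovic et al., 2026), or the logistic loss (Vaswani et al., 2026), which is not strongly convex.

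The edge of stability was described by Cohen et al. (2021), and was observed for adaptive methods by Cohen et al. (2022) and Khaled et al. (2023). Our residual argument and the comparison between ellipses and parabolas come from Zhu et al. (2023). Ma et al. (2022) identified the role of subquadratic growth. Ahn et al. (2023) studied fixed-step descent on $\ell(xy)$ with $\ell'(s)/s\le1-c|s|^\beta$ near zero, and bounded the final sharpness gap by $O(\eta^{1/(\beta-1)})$. They assume $\beta>1$, while capture occurs for exponents at most one.

The drift toward flatter minimizers used in Section 4 was studied by Arora et al. (2022), and a related conserved quantity appears in Damian et al. (2023). MacDonald et al. (2025) found power-law convergence for gradient descent at one critical step size. In our examples the algorithm selects the critical step size itself.

## 2 Preliminaries and Notations

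### 2.1 Three Variants of AdaGrad

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Write $g_t=\nabla f(x_t)$. Given $\eta,b_0>0$, AdaGrad starts from $G_0=b_0^2I$ and iterates

$$G_{t+1}=G_t+\mathcal A(g_tg_t^\top),\qquad P_t=\eta G_{t+1}^{-1/2},\qquad x_{t+1}=x_t-P_tg_t .$$

The norm, diagonal and full-matrix variants use $\mathcal A(X)=\operatorname{tr}(X)I$, $\operatorname{diag}(X)$ and $X$, respectively. They coincide when $d=1$. For AdaGrad-Norm we write $G_t=b_t^2I$, and the step size is $h_t=\eta/b_{t+1}$.

Let $\Delta_t=f(x_t)-\min f$. A run *converges linearly* to $x^*$ if $\|x_t-x^*\|\le Cq^t$ for some $C$ and some $q<1$. These constants, and those in asymptotic notation, may depend on the run but not on $t$. We write $u_t\asymp v_t$ for $u_t=\Theta(v_t)$.

### 2.2 Scalar Objectives and Reparameterization

Our examples are even functions on $\mathbb R$ with

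$$f'(x)=x\,(1-\varphi(|x|)),\qquad \varphi(0)=0 .$$

The curvature at the minimizer is $1$, so the stability threshold is $h=2$. Define

$$r_t=|x_t|,\qquad \beta_t=1/h_t,\qquad k_t=1-2\beta_t,\qquad \gamma(r)=r(1-\varphi(r)).$$

The step size exceeds the threshold exactly when $k_t>0$. Let a prime on $r,\beta,k$ denote the next iterate. The update is

$$r'=\Big|\frac{\gamma(r)}{\beta}-r\Big|=r\,\Big|1+\frac{k-\varphi(r)}{\beta}\Big|,\qquad k'=k-\frac{2\gamma(r')^2}{\eta^2(\beta+\beta')}. \tag{1}$$

The map $(x_0,b_0)\mapsto(r_0,k_0)$ is continuous and attains every sufficiently small $(r,k)$ with $r>0$. Thus a nonempty open set of such pairs gives a nonempty open set of initializations.

## 3 Dynamics of AdaGrad near the Stability Threshold

### 3.1 Approximating the Updates

This subsection is heuristic and is not used in the proofs. For small $r$ and $k$, equation (1) gives $r'\approx r+2r(k-\varphi(r))$ and $k'\approx k-2r^2/\eta^2$. This suggests the ODE

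$$\frac{dr}{dk}=\eta^2\,\frac{\varphi(r)-k}{r}.$$

For $\varphi=0$, the solutions are the ellipses $r^2+\eta^2k^2=\text{const}$. For $\varphi=cr^2$, they approach the parabola $cr^2=k+1/(2c\eta^2)$. These are the two pictures in Zhu et al. (2023). Both curves reach $r=0$ at a negative $k$, where the step size is strictly stable.

For $\varphi=\rho r/2$, a ray $r=\theta k$ is a solution when $\theta^2-\rho\eta^2\theta/2+\eta^2=0$. Such a ray exists once $\eta\rho\ge4$, and it ends at $k=0$. For $\varphi=cr^\alpha$ with $\alpha<1$, trajectories follow the curve $k=\varphi(r)$ into the origin for every $\eta$. Along this curve, $k$ decreases by about $k^{2/\alpha}$ per step, which predicts $r_t^2\asymp t^{-2/(2-\alpha)}$.

### 3.2 Polynomial Convergence on the Edge

**Theorem 3.1 (Edge Capture).** *Fix $\mu\in(0,1)$. In each case below there is a $C^2$ function $f:\mathbb R\to\mathbb R$ with $\mu\le f''\le1$ such that, for every $\eta>0$, the conclusion holds on a nonempty open set of $(x_0,b_0)$.*

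*(a) Given a positive, nonincreasing, summable sequence $(\epsilon_t)$, we have $\min_{s\le t}\Delta_s\ge\epsilon_t$ for all large $t$.*

*(b) Given $\alpha\in(0,1)$, the function $f''$ is $\alpha$-Hölder and $\min_{s\le t}\Delta_s=\Delta_t\asymp t^{-2/(2-\alpha)}$.*

Part (a) cannot be improved, because $\sum_t\Delta_t<\infty$ on every smooth strongly convex function by Lemma A.1. Taking $\epsilon_t\asymp1/(t\log^2t)$ shows that the term $1/\epsilon$ of Xie et al. (2020) cannot be replaced by $\epsilon^{-c}$ for any $c<1$, even for one fixed function.

The proof is in Appendix C. It follows the residual $\xi=\varphi(r)-k$, which contracts at rate about $2r\varphi'(r)$ and receives a push of about $2r^2/\eta^2$ per step. These effects balance at $\xi\asymp r/\varphi'(r)$. We show that a band of this width is invariant when $\varphi'(r)\to\infty$ regularly as $r\to0$. Inside the band, the relative decrease of $r$ is only $O(\xi)$ per step.

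### 3.3 Matching Upper Bounds in Any Dimension

**Theorem 3.2 (Sharp Rates).** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex. Suppose that near its minimizer $x^*$ it is $C^2$ and satisfies*

$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\rho\|x-x^*\|^\alpha$$

*for some $\alpha\in(0,1]$. For all $\eta,b_0,x_0$, AdaGrad-Norm satisfies*

$$\sum_{s\ge t}\Delta_s=O\big(t^{-\alpha/(2-\alpha)}\big),\qquad \min_{s\le t}\Delta_s=O\big(t^{-2/(2-\alpha)}\big).$$

*If $\alpha=1$, then either the run converges linearly or $\Delta_t\asymp t^{-2}$. The second alternative requires $\eta\rho>4\mu$.*

**Theorem 3.3 (Exact Threshold).** *Fix $L>\mu>0$ and $\rho,\eta>0$. AdaGrad-Norm converges linearly from every $(x_0,b_0)$, on every $L$-smooth $\mu$-strongly convex function with $\rho$-Lipschitz Hessian, if and only if $\eta\rho\le4\mu$.*

The proof of Theorem 3.2, in Appendix B, has two phases. First, a run that does not converge linearly must align with a Hessian eigenspace that lies exactly on the threshold. Second, its amplitude in that eigenspace obeys a one-sided version of (1), which forces a minimum rate of progress.

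## 4 Differences between $C^2$ and $C^3$ Objectives

We say that $f$ is PL near a local minimizer $x^*$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))$ near $x^*$ for some $\mu>0$. This allows a manifold of minimizers, as in overparameterized regression.

**Theorem 4.1 (Linear Convergence).** *Let $f$ be $L$-smooth and bounded below. Run any of the three variants with any $\eta,b_0,x_0$. Suppose the iterates accumulate at a local minimizer $x^*$ near which $f$ is $C^3$ and PL. Then they converge linearly to $x^*$.*

**Corollary 4.2.** *Let $f$ be $L$-smooth. All three variants converge linearly to a global minimizer, for all $\eta,b_0,x_0$, in each of the following cases.*

*(a) $f$ is strongly convex, and is $C^3$ near its minimizer.*

*(b) $f$ is $C^3$ with Lipschitz Hessian, has a minimizer, and satisfies $\|\nabla f\|^2\ge2\mu(f-\min f)$ everywhere.*

The proofs are in Appendix D. Capture needs damping of order at least $r$, which the term $-|x|^3$ supplies. A smooth cubic term is odd, so its effect cancels between two consecutive steps. To leading order, the run therefore moves on an ellipse and cannot reach its center. On a manifold of minimizers the Hessian also drifts. This drift adds one more nonnegative square to the equation of the ellipse, so the conclusion survives.

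## 5 Global Trajectory on a Robust Regression Loss

The Fair loss $|x|-\log(1+|x|)$ is standard in robust regression (Fair, 1974). Its Hessian is Lipschitz but is not differentiable at zero. We add a ridge term and consider

$$f(x)=\tfrac\mu2x^2+(1-\mu)\big(|x|-\log(1+|x|)\big). \tag{2}$$

**Theorem 5.1 (Global Capture).** *Let $0<\mu\le1/100$, $\eta\ge100$ and $0<b_0\le\eta/5$. For all but countably many $x_0\in[-\eta,\eta]$, AdaGrad on (2) satisfies $h_t>2$ for every $t$, $h_t\to2$, and $\Delta_t\asymp t^{-2}$.*

This covers the common choice of a tiny $b_0$. Gradient descent with step size $1$ converges linearly on the same function.

The example also explains why the constants in Theorem 4.1 depend on the run. For any $T$, we can smooth (2) inside an interval around zero that the first $T$ iterates avoid, while keeping $\mu\le f''\le1$. Those iterates do not change. Hence no linear rate depending only on $(\mu,L,\eta,b_0,x_0)$ holds, even on $C^\infty$ functions.

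## 6 Discussion and Conclusion

Smoothness and strong convexity do not guarantee that AdaGrad finds a stable step size. A continuous third derivative does guarantee linear convergence. Between these assumptions, we determined the exact exponents and the exact learning-rate threshold for AdaGrad-Norm.

Some questions remain. Our polynomial upper bounds concern AdaGrad-Norm, and for $\alpha<1$ the sharp exponent is for the best iterate. Do they extend to the other variants when $d>1$, and to the last iterate? What changes with stochastic gradients under interpolation?

# Supplementary Materials

Appendix A collects auxiliary lemmas. Appendix B proves the upper bounds, Appendix C analyzes the scalar examples, and Appendix D treats $C^3$ objectives.

## A Auxiliary Lemmas

Define the tails $\Sigma_t=\sum_{s\ge t}g_sg_s^\top$ and $a_t=\operatorname{tr}\Sigma_t$. The summability in the next lemma is known (Antonakopoulos et al., 2022), and we include its short proof.

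**Lemma A.1.** *Let $f$ be $L$-smooth and bounded below. For each variant, $a_0<\infty$, $P_t\to P_\infty\succ0$, and $P_{t+1}-P_t=O(\|g_t\|^2)$. Moreover,*

$$P_t-P_\infty=\mathcal L\Sigma_{t+1}+O(a_t^2),$$

*where $\mathcal L$ is a self-adjoint operator on symmetric matrices with $\langle X,\mathcal LX\rangle\ge c(\operatorname{tr}X)^2$ for some $c>0$.*

*Proof.* Let $S_T=\sum_{t<T}\|g_t\|^2$, so that $\|G_{t+1}\|\le b_0^2+S_T$ for $t<T$. By concavity of $\log\det$,

$$\eta^{-2}\|P_tg_t\|^2\le\operatorname{tr}\big(G_{t+1}^{-1}(G_{t+1}-G_t)\big)\le\log\det G_{t+1}-\log\det G_t .$$

Summing $f(x_{t+1})\le f(x_t)-\langle g_t,P_tg_t\rangle+\frac L2\|P_tg_t\|^2$ gives

$$\frac{\eta S_T}{\sqrt{b_0^2+S_T}}\le f(x_0)-\inf f+\frac{L\eta^2d}{2}\log\Big(1+\frac{S_T}{b_0^2}\Big).$$

Thus $S_T$ is bounded and $G_t\to G_\infty\succ0$. Smoothness gives $\|g_{t+1}\|=O(\|g_t\|)$, which yields the bound on $P_{t+1}-P_t$.

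Now expand $\eta G^{-1/2}$ at $G_\infty$, using $G_{t+1}=G_\infty-\mathcal A(\Sigma_{t+1})$. Work in an orthonormal eigenbasis of $G_\infty$, with eigenvalues $s_i^2$ and $s_i>0$. For the first two variants take the standard basis. The linear term is

$$(\mathcal LX)_{ij}=\frac{\eta\,\mathcal A(X)_{ij}}{s_is_j(s_i+s_j)} .$$

This operator is self-adjoint in each case. Its quadratic form is at least a positive multiple of $(\operatorname{tr}X)^2$, $\sum_iX_{ii}^2$ and $\|X\|_F^2$, respectively. Each of these is at least $(\operatorname{tr}X)^2/d$. ∎

The next lemma is a dichotomy of Perron type; see Pituk (2002).

**Lemma A.2.** *Let $M$ be symmetric. Suppose $v_t\ne0$, $v_t\to0$ and $v_{t+1}=Mv_t+o(\|v_t\|)$. Then either $v_t$ decays geometrically, or its distance to $\ker(M-I)\oplus\ker(M+I)$ is $o(\|v_t\|)$.*

*Proof.* Let $s_t,n_t,u_t$ be the norms of the components of $v_t$ with eigenvalues of modulus less than, equal to, and greater than $1$. For some $q\in(0,1)$,

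$$s_{t+1}\le qs_t+o(\|v_t\|),\qquad n_{t+1}=n_t+o(\|v_t\|),\qquad u_{t+1}\ge u_t/q-o(\|v_t\|).$$

Fix $\delta>0$. Suppose $u_t\ge\delta(s_t+n_t)$ at a sufficiently late time. Then $u_{t+1}\ge(1/q-o(1))u_t$, while $\delta(s_{t+1}+n_{t+1})\le(1+o(1))u_t$. The inequality persists and $u_t$ diverges, which is impossible. Hence $u_t=o(s_t+n_t)$.

Suppose next that, for some $\delta>0$, we have $n_t\ge\delta s_t$ at arbitrarily late times. At such times,

$$s_{t+1}/n_{t+1}\le(q+o(1))\,s_t/n_t+o(1).$$

The inequality again persists, and $s_t/n_t\to0$. This is the second alternative. Otherwise $n_t=o(s_t)$, so $\|v_t\|\sim s_t$ and $s_{t+1}\le(q+o(1))s_t$. ∎

**Lemma A.3.** *Let $p>0$, $u_t>0$ and $u_{t+1}/u_t\to1$. If $u_t-u_{t+1}\ge cu_t^{1+p}$ eventually, with $c>0$, then $u_t=O(t^{-1/p})$. If $0\le u_t-u_{t+1}\le Cu_t^{1+p}$ eventually, then $u_t=\Omega(t^{-1/p})$.*

*Proof.* Sum the identity $u_{t+1}^{-p}-u_t^{-p}=(p+o(1))(u_t-u_{t+1})/u_t^{1+p}$. ∎

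## B Theoretical Analysis on AdaGrad-Norm

We prove Theorem 3.2. Put $x^*=0$ and $H=\nabla^2f(0)$. By Lemma A.1 and strong convexity, $x_t\to0$ and $\Delta_t\asymp\|g_t\|^2\asymp\|x_t\|^2$. Assume the run does not converge linearly, since otherwise there is nothing to prove. In particular, $g_t\ne0$ for every $t$.

### B.1 Phase I: Alignment with the Edge

For large $t$, let $\bar H_t$ be the average of $\nabla^2f$ on the segment $[x_t,x_{t+1}]$. Then

$$g_{t+1}=(I-h_t\bar H_t)g_t,\qquad \bar H_t\to H,\qquad h_t\downarrow h_\infty>0. \tag{3}$$

Apply Lemma A.2 to $M=I-h_\infty H$, which has no eigenvalue $1$. It shows that $\lambda=2/h_\infty$ is an eigenvalue of $H$. It also gives $g_t=z_t+o(\|g_t\|)$, where $z_t$ is the projection of $g_t$ onto that eigenspace.

We have $\lambda>\mu$. Indeed, $\lambda=\mu$ would give $h_t\bar H_t\succeq2I$, and then $\|g_{t+1}\|\ge\|g_t\|$ for all large $t$.

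Set $r_t=\|z_t\|/\lambda$ and $A_t=a_t/b_\infty^2$, where $b_\infty=\eta\lambda/2$. Alignment gives $\|x_t\|\sim r_t$ and $x_{t+1}=-x_t+o(r_t)$, so $r_{t+1}/r_t\to1$. It follows that $\|g_t\|^2=o(a_t)$, and hence $A_{t+1}/A_t\to1$. Also,

$$A_t-A_{t+1}=\big(4/\eta^2+o(1)\big)r_t^2. \tag{4}$$

The step size satisfies $h_t\lambda=2(1-A_{t+1})^{-1/2}\ge2+A_{t+1}$. Since $\int_0^1|1-2s|^\alpha ds=1/(1+\alpha)$, we have

$$\|\bar H_t-H\|\le\Big(\frac{\rho}{1+\alpha}+o(1)\Big)r_t^\alpha .$$

Projecting (3) onto the eigenspace therefore gives

$$\frac{r_{t+1}}{r_t}\ge1+(1-o(1))A_t-\Big(\frac{2\rho}{(1+\alpha)\lambda}+o(1)\Big)r_t^\alpha. \tag{5}$$

### B.2 Phase II: Convergence along the Edge

Let $\theta_t=r_t^\alpha/A_t$. By (5), there is $c>0$ such that, for large $t$, $\theta_t\le c$ implies $r_{t+1}\ge r_t$. Since $A_t$ decreases, it also implies $\theta_{t+1}\ge\theta_t$. In all cases $\theta_{t+1}\ge\theta_t/2$ for large $t$. Thus $\liminf\theta_t>0$.

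By (4), $A_t-A_{t+1}=\Omega(A_t^{2/\alpha})$. Lemma A.3 gives $A_t=O(t^{-\alpha/(2-\alpha)})$, which is the claimed tail bound. Averaging $\Delta_s$ over $t/2\le s\le t$ gives the bound on the best iterate.

Now let $\alpha=1$. By (4), $\sum_{s\ge t}r_s^2\sim\eta^2A_t/4$. Multiply (5) by $r_t$ and sum from $t$ to infinity to obtain

$$r_t+(1-o(1))\sum_{s\ge t}A_sr_s\le\Big(\frac{\rho\eta^2}{4\lambda}+o(1)\Big)A_t. \tag{6}$$

Hence $\bar\theta=\limsup r_t/A_t$ is finite, and $r_t\asymp A_t$. Equation (4) and Lemma A.3 give $A_t\asymp1/t$, so $\Delta_t\asymp t^{-2}$.

Finally, $A_sr_s\ge(1-o(1))r_s^2/\bar\theta$. Divide (6) by $A_t$ and take the limit superior. This gives

$$\eta\le\bar\theta+\frac{\eta^2}{4\bar\theta}\le\frac{\rho\eta^2}{4\lambda},$$

where the first inequality is AM–GM. Therefore $\eta\rho\ge4\lambda>4\mu$. ∎

## C Theoretical Analysis on the Scalar Examples

### C.1 An Invariant Band around $k=\varphi(r)$

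**Condition C.1.** The function $\omega:(0,\infty)\to(0,\infty)$ satisfies

1. $\omega(s)\le\omega(r)\max\{s/r,r/s\}$ for all $r,s>0$;
2. $\omega(r)/r\to\infty$ as $r\to0$;
3. $\int_0^\infty\omega(s)\,ds/s\le(1-\mu)/2$.

Set $\varphi(r)=\int_0^r\omega(s)\,ds/s$, and define $f$ as in Section 2.2. Item 1 implies that $\omega$ is continuous and that $\omega(r)\le\varphi(r)$. Hence

$$f''(x)=1-\varphi(|x|)-\omega(|x|)$$

extends continuously to zero and lies in $[\mu,1]$. Define $\sigma(r)=r^2/\omega(r)$, which is $o(r)$ by item 2. Let $\xi=\varphi(r)-k$ and $K=2/\eta^2$.

**Lemma C.2.** *For small enough $\bar r$, the region $0<r<\bar r$, $0<\xi<K\sigma(r)$ is invariant under (1). In this region,*

$$3/4\le1-3K\sigma(r)\le r'/r<1. \tag{7}$$

*Proof.* All $o(1)$ terms below tend to zero with $\bar r$, uniformly on the region. We have $k=o(1)$, so $\beta$ and $\beta'$ equal $1/2+o(1)$. Equation (1) gives $r'=r(1-\xi/\beta)$, which proves (7).

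By item 1 and (1),

$$\varphi(r)-\varphi(r')=(2+o(1))\,\omega(r)\xi,\qquad k-k'=(K+o(1))r^2 .$$

The next residual is therefore

$$\xi'=\big(1-(2+o(1))\omega(r)\big)\xi+(K+o(1))r^2 .$$

It is positive. Using $\xi<K\sigma(r)$ and $\omega(r)\sigma(r)=r^2$, we also get

$$\xi'\le K\sigma(r)-(K-o(1))r^2.$$

On the other hand, item 1 and (7) give

$$\sigma(r')\ge\sigma(r)(r'/r)^3\ge\sigma(r)-9K\sigma(r)^2=\sigma(r)-o(r^2).$$

Thus $\xi'<K\sigma(r')$. ∎

### C.2 Proof of Theorem 3.1

We may assume $\mu\ge1/2$. Start in the open region of Lemma C.2. Then $r_t$ and $\Delta_t$ decrease, and they tend to zero by Lemma A.1. It remains to choose $\omega$ independently of $\eta$.

**Part (b).** Take $\omega(r)=c\min\{r,1/r\}^\alpha$. This satisfies Condition C.1 for small $c>0$. On $[-1,1]$ we have $f''(x)=1-c(1+1/\alpha)|x|^\alpha$, and outside this interval $f''$ is bounded and Lipschitz. So $f''$ is $\alpha$-Hölder.

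By (7), $r_t-r_{t+1}=O(r_t^{3-\alpha})$. Lemma A.3 gives $\Delta_t=\Omega(t^{-2/(2-\alpha)})$. Theorem 3.2 and monotonicity give the matching upper bound.

**Part (a).** Let $N(r)=\#\{t\ge0:4\epsilon_t>r^2\}$. Then

$$\int_0^\infty rN(r)\,dr=2\sum_t\epsilon_t<\infty.$$

Choose $\delta_j\downarrow0$ with $\int_0^{\delta_j}rN(r)\,dr\le2^{-j}$, and set $\Lambda(r)=1+\#\{j:r<\delta_j\}$. The function $\Lambda$ is nonincreasing and tends to infinity at zero. Moreover, $\int_0^\infty r\Lambda(r)N(r)\,dr<\infty$. Define

$$\omega(r)=c\min\{r,1/r\}^{1/2}+c\int_0^\infty\min\{s/r,r/s\}\,s\Lambda(s)N(s)\,ds .$$

Item 1 holds for the first term and for each integrand. The first term ensures item 2. Item 3 holds for small $c$, because $\int_0^\infty\min\{s/r,r/s\}\,dr/r=2$. Restricting the integral to $s\le r$ gives

$$1/\sigma(r)\ge c\Lambda(r)N(r)/3. \tag{8}$$

For large $t$, let $t'$ be the first index with $r_{t'}\le2r_t$. By (7), $r_{t'}\ge3r_t/2$. For $t'\le s<t$, item 1 gives $\sigma(r_s)\le8\sigma(r_t)$, so $\log(r_s/r_{s+1})\le48K\sigma(r_t)$. Summing and using (8), we obtain

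$$t\ge\frac{\log(3/2)}{48K\sigma(r_t)}\ge N(r_t)$$

for large $t$, since $\Lambda(r_t)\to\infty$. As $(\epsilon_t)$ is nonincreasing, this means $4\epsilon_t\le r_t^2$. Hence $\Delta_t\ge\mu r_t^2/2\ge\epsilon_t$. ∎

### C.3 Proof of Theorem 3.3

Sufficiency follows from Theorem 3.2. For necessity, suppose $\eta\rho>4\mu$, and choose $\lambda\in(\mu,L)$ with $\eta\rho>4\lambda$. Let $f$ be even with $f''(x)=\max\{\lambda-\rho|x|,\mu\}$.

Dividing $f$ and $b_0$ by $\lambda$ leaves the iterates unchanged. We are then in the setting of (1), with $\varphi(r)=\tilde\rho r/2$ near zero, where $\tilde\rho=\rho/\lambda$ and $\eta\tilde\rho>4$.

Consider the region $0<r\le\eta k$, $k\le\bar k$. For small $\bar k$, the value $r'$ is positive and increasing in $r$ on this region. Evaluating at $r=\eta k$, and then using $\gamma(r')\le\eta k$, gives

$$r'\le\eta k\big(1-(\eta\tilde\rho-2-o(1))k\big),\qquad k'\ge k\big(1-(2+o(1))k\big),$$

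where $o(1)\to0$ with $\bar k$. Since $\eta\tilde\rho-2>2$, the region is invariant.

Along such a run, $k_t>0$ and $r_t\to0$. Thus $r_{t+1}/r_t\ge1-O(r_t)$, which rules out linear convergence. By Theorem 3.2, $\Delta_t\asymp t^{-2}$. ∎

### C.4 Proof of Theorem 5.1

For (2), $\varphi(r)=(1-\mu)r/(1+r)$. The function $\gamma$ is increasing and satisfies $\gamma(r)\le\min\{r,\mu r+1\}$. Every step points toward zero and has length at most $\eta$. So $r_t\le\eta$ and $\gamma(r_t)\le0.02\eta$ for all $t$.

**Stage 1: entering a region.** We have $\beta_0<1/4$ and $\beta_t\le\beta_{t+1}\le\beta_t+0.02$. If $\beta_t$ ever reaches $1/8$, then at the first such time $\beta_t\le1/4$ and $k_t\ge1/2$. The state then lies in

$$\mathcal R=\{\beta\ge1/8,\ k>0,\ r\le\min\{\eta,2\eta k\}\}.$$

**Stage 2: staying in it.** On $\mathcal R$, equation (1) gives $k'\ge k(1-\delta)$, where $\delta=8\gamma(r')^2/(\eta^2k)$.

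If $r'\le\eta k$, then $\gamma(r')^2\le0.02\eta^2k$ and $\delta\le0.16$. The next state is in $\mathcal R$.

If $r'>\eta k$, it suffices to prove $r'\le r(1-\delta)$, since this gives both $k'>0$ and $r'\le2\eta k'$. Note that $\delta\le16\gamma(r')^2/(\eta r)$. There are two cases.

- *The step does not cross zero.* Then $r'\le r-2\gamma(r)$, because $\beta<1/2$. Meanwhile $\delta\le16\gamma(r)^2/(\eta r)\le0.32\gamma(r)/r$.
- *The step crosses zero.* Then $r+r'=\gamma(r)/\beta\le0.08r+8$, so $r<9$ and $r'\le8$. It follows that $k<0.08$, $\beta>0.46$ and $r'\le(1/\beta-1)r\le1.2r$. Hence $k<r'/\eta\le0.012r$, while $\varphi(r)\ge0.099r$. Equation (1) gives $r'\le r(1-0.174r)$. Meanwhile $\delta\le16r/\eta\le0.16r$.

So $\mathcal R$ is invariant. We conclude that $k_t>0$ for all $t$, from every $x_0\in[-\eta,\eta]$.

**Stage 3: the rate.** Suppose $x_t\ne0$ for all $t$. Then $r_{t+1}/r_t\ge1-\varphi(r_t)/\beta_t\to1$, so the run does not converge linearly. The Hessian $\mu+(1-\mu)(1+|x|)^{-2}$ is Lipschitz. Appendix B therefore gives $h_\infty=2$ and $\Delta_t\asymp t^{-2}$.

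It remains to show that each set $Z_t=\{x_0\in[-\eta,\eta]:x_t=0\}$ is countable. These sets are closed and increasing, and $Z_0=\{0\}$. On a component $J$ of $[-\eta,\eta]\setminus Z_t$, none of $x_0,\dots,x_t$ vanishes. So $u=1-\varphi(r_t)-\beta_t$ is a real analytic function of $x_0$ on $J$, and $x_{t+1}=0$ exactly when $u=0$.

The interval $J$ has an endpoint in $Z_t$. Near it we have $u>1/4$, because $r_t\to0$ and $\beta_t<1/2$. Thus the zeros of $u$ in $J$ are isolated. There are countably many components, and induction finishes the proof. ∎

## D Theoretical Analysis on $C^3$ Objectives

We use two results from Rebjock & Boumal (2024).

- Suppose a $C^3$ function is PL with constant $\mu$ near a local minimizer. Then the nearby local minimizers of the same value form a $C^2$ submanifold $S$. At each nearby $p\in S$, the Hessian has kernel $T_pS$, and its nonzero eigenvalues are at least $\mu$ (Theorem 2.16 and Corollary 2.17).
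- The global PL inequality implies $\mu\operatorname{dist}(x,\arg\min f)\le\|\nabla f(x)\|$ (Remark 2.10).

### D.1 Proof of Theorem 4.1

Change variables by

$$y=P_\infty^{-1/2}(x-x^*),\qquad F(y)=f(x),\qquad v_t=\nabla F(y_t)=P_\infty^{1/2}g_t .$$

In this proof write $r_t=\|v_t\|$, so that $a_t\asymp\sum_{s\ge t}r_s^2$. The update becomes

$$y_{t+1}=y_t-(I+E_t)v_t,\qquad E_t=P_\infty^{-1/2}(P_t-P_\infty)P_\infty^{-1/2}.$$

Lemma A.1 gives $E_t=O(a_t)$ and $E_{t+1}-E_t=O(r_t^2)$. Let $S$ be the manifold of minimizers of $F$ near $0$. Put $H=\nabla^2F(0)$ and $D=\nabla^3F(0)$, and let $\Pi$ be the orthogonal projection onto $\ker H$.

**Step 1: the iterates converge.** Consider the map $(p,\nu,E)\mapsto(p+(I+E)\nu,E)$, where $p\in S$, $\nu\perp T_pS$, and $E$ is symmetric. It is $C^1$, with invertible derivative at the origin. Its local inverse defines a $C^1$ map $p=\pi(y,E)$, with $\partial_y\pi(0,0)=\Pi$ and $\partial_E\pi(0,0)=0$.

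For large $t$ and small $y_t$, write

$$p_t=\pi(y_t,E_t),\qquad w_t=y_t-p_t=(I+E_t)\nu_t .$$

Taylor expansion gives $v_t=\nabla^2F(p_t)w_t+O(\|w_t\|^2)$. The Hessian is uniformly positive definite on the normal spaces, so $w_t=O(r_t)$. Its range is normal to $S$, so the component $e_t$ of $v_t$ in $T_{p_t}S$ is $O(r_t^2)$.

The point

$$\tilde y=y_{t+1}+(I+E_t)e_t=p_t+(I+E_t)(\nu_t-v_t+e_t)$$

satisfies $\pi(\tilde y,E_t)=p_t$, since $\nu_t-v_t+e_t$ is a small normal vector. Hence

$$p_{t+1}-p_t=\pi\big(\tilde y-(I+E_t)e_t,E_{t+1}\big)-\pi(\tilde y,E_t)=O(r_t^2). \tag{9}$$

As long as $y_t,\dots,y_{T-1}$ stay in a fixed small ball around $0$, we therefore have $\|y_T-y_t\|\le C(a_t+\sqrt{a_t})$. Choose $t$ large along a subsequence on which $y_t\to0$. Induction shows that the iterates never leave the ball. The same bound then gives $y_T\to0$.

**Step 2: alignment.** Assume that the convergence is not linear. Then $r_t>0$ for all $t$, and $r_t$ does not decay geometrically. Let $\bar H_t$ be the average of $\nabla^2F$ on $[y_t,y_{t+1}]$. We have

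$$v_{t+1}=v_t-\bar H_t(I+E_t)v_t=(I-H)v_t+o(r_t). \tag{10}$$

Also $\Pi v_t=o(r_t)$, because $e_t=O(r_t^2)$ and $p_t\to0$. Lemma A.2 now gives

$$v_t=z_t+o(r_t),$$

where $z_t=\Pi_2v_t$ and $\Pi_2$ is the orthogonal projection onto $\ker(H-2I)$.

**Step 3: drift of the Hessian.** We have $Hw_t=v_t+o(r_t)$ and $\Pi w_t=o(r_t)$. Alignment therefore gives $w_t=v_t/2+o(r_t)$. Expanding $\nabla F$ to second order at $p_t$ yields

$$e_t=\tfrac18\Pi D[v_t,v_t]+o(r_t^2).$$

By (9) and the derivatives of $\pi$ at the origin, $p_{t+1}-p_t=-\Pi e_t+o(r_t^2)$. Summing gives

$$p_t=\tfrac18\tau_t+o(a_t),\qquad\text{where }\ \tau_t=\sum_{s\ge t}\Pi D[v_s,v_s]=O(a_t).$$

The midpoint of the step is

$$\tfrac12(y_t+y_{t+1})=p_t+w_t-\tfrac12(I+E_t)v_t=p_t+o(r_t).$$

Both endpoints are $O(a_t+r_t)$. Averaging $\nabla^2F(y)=H+D[y]+o(\|y\|)$ over the step gives

$$\bar H_t-H=\tfrac18D[\tau_t]+o(a_t+r_t). \tag{11}$$

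There is no term of order $r_t$ here. This is the cancellation that fails for the Fair loss.

**Step 4: the ellipse.** Apply $\Pi_2$ to (10) and use (11):

$$z_{t+1}=-z_t-\Pi_2\big(2E_tv_t+\tfrac18D[\tau_t]v_t\big)+o\big((a_t+r_t)r_t\big).$$

Expand the squared norm and drop the square of the correction. We obtain

$$\|z_{t+1}\|^2\ge\|z_t\|^2+4\langle v_t,E_tv_t\rangle+\tfrac14D[\tau_t,v_t,v_t]-o\big((a_t+r_t)r_t^2\big). \tag{12}$$

Both middle terms telescope. For the first, let $Q_t=\langle\Sigma_t,\mathcal L\Sigma_t\rangle$. Lemma A.1 gives

$$\langle v_t,E_tv_t\rangle=\langle\Sigma_t-\Sigma_{t+1},\mathcal L\Sigma_{t+1}\rangle+O(a_t^2r_t^2)=\tfrac12(Q_t-Q_{t+1})+O(r_t^4+a_t^2r_t^2).$$

For the second, the symmetry of $D$ and $\Pi\tau_t=\tau_t$ give

$$D[\tau_t,v_t,v_t]=\langle\tau_t,\tau_t-\tau_{t+1}\rangle\ge\tfrac12\big(\|\tau_t\|^2-\|\tau_{t+1}\|^2\big).$$

Define

$$\mathcal E_t=\|z_t\|^2+2Q_t+\tfrac18\|\tau_t\|^2 .$$

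Then (12) gives $\mathcal E_{t+1}\ge\mathcal E_t-o((a_t+r_t)r_t^2)$. Moreover, $\mathcal E_t\to0$, and $\mathcal E_t\ge c(r_t^2+a_t^2)$ for some $c>0$ and all large $t$. Summing from $t$ to infinity yields

$$c(r_t^2+a_t^2)\le o(1)\Big(a_t+\sup_{s\ge t}r_s\Big)a_t .$$

Since $r_t$ is positive and tends to zero, the supremum equals $r_t$ at infinitely many times. At those times the right side is $o(r_t^2+a_t^2)$, which is a contradiction. ∎

### D.2 Proof of Corollary 4.2

By Theorem 4.1, it suffices to show that the iterates converge to a minimizer. In case (a) this follows from $g_t\to0$.

In case (b), let $\bar x_t$ be a nearest minimizer to $x_t$, so that $\|x_t-\bar x_t\|\le\|g_t\|/\mu$. Define

$$H_t=\nabla^2f(\bar x_t),\qquad M_t=P_t^{1/2}H_tP_t^{1/2},\qquad B_t=P_t^{1/2}M_t^{+}P_t^{1/2},$$

where $M_t^+$ is the pseudoinverse. The spectrum of $H_t$ lies in $\{0\}\cup[\mu,L]$, and $P_t\to P_\infty\succ0$. So the nonzero eigenvalues of all $M_t$ lie in one compact subinterval of $(0,\infty)$. On such symmetric matrices, the pseudoinverse is a bounded Lipschitz function of the eigenvalues, and hence is Lipschitz in Frobenius norm.

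The triangle inequality gives $\bar x_{t+1}-\bar x_t=O(\|g_t\|)$. Thus $B_t$ is bounded and $B_{t+1}-B_t=O(\|g_t\|)$. Because the Hessian is Lipschitz,

$$g_t=H_t(x_t-\bar x_t)+O(\|g_t\|^2),\qquad g_{t+1}-g_t=-H_tP_tg_t+O(\|g_t\|^2).$$

The identity $M_t^+M_t^2=M_t$ gives $B_tH_tP_tH_t=P_tH_t$. Therefore

$$B_t(g_{t+1}-g_t)=-P_tg_t+O(\|g_t\|^2)=x_{t+1}-x_t+O(\|g_t\|^2).$$

The sequence $x_t-B_tg_t$ consequently has increments $O(\|g_t\|^2)$, which are summable by Lemma A.1. Since $g_t\to0$, the iterates converge. Their limit is a global minimizer by the PL inequality. ∎
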